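\documentclass[10pt, conference, letterpaper]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb}
\allowdisplaybreaks
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{fact}{Fact}
\newcommand{\E}{\mathbb{E}}
\newcommand{\EP}{\mathbb{E}_{\Psi}}
\newcommand{\avg}[1]{\langle #1\rangle_n}

\begin{document}

\title{Optimal Mechanisms for Bilateral Sharing Markets with Hard Budgets and Free Re-entry}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a large market in which ephemeral agents switch at random between providing and requesting an indivisible service. Clients pay in advance out of private budgets, which the surplus from trade replenishes. Any agent may drop her account and return as a newcomer. We ask how much trade a mechanism that breaks even can sustain in mean field equilibrium. For stationary mechanisms we find the maximum exactly, for every distribution of initial budgets, provided that the surplus is purely monetary or that its monetary part covers the service cost after one period of attrition. A single price with a lottery attains it. Time-varying mechanisms can do strictly better. When entrants have no cash, some mechanism sustains trade if and only if the cost is covered in this sense and a reproduction number $R$ exceeds one. If the surplus is also purely monetary, then as lifetimes grow with $R>1$ fixed, the best trade ratio tends to $1/(R\ln\frac{R}{R-1})$, which a periodic dividend achieves. In the same limit the best stationary mechanism gives $1-1/R$, and the hard-budget double auction of Xia, Shakkottai and Subramanian freezes for $R<e$.
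\end{abstract}

\section{Introduction}\label{sec:intro}
A market for sharing compute cycles or rooftop solar energy can finance itself. Each participant is a \emph{client} at some times and a \emph{server} at others, and the surplus from one trade pays for the next. The difficulty is the first trade. Participants leave and are replaced all the time, and a newcomer may be unable to afford a service whose value exceeds its cost. The platform could serve her for free. However, it cannot see her budget, and it cannot tell her apart from an old participant with a new account. Whatever it offers to the poor is available to everyone.

Xia, Shakkottai and Subramanian \cite{XSS} introduced a model of such an agent-to-agent market. Their objective is the \emph{trade ratio}, the fraction of matched pairs that trade, and their motivating question is whether the market is sustainable. They examine this question for one trading rule, a double auction. We optimize over all trading rules. The platform may keep records, take deposits, run lotteries, pay subsidies, and change its rules over time, as long as it breaks even.

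The environment does not change over time, so one might expect the best rules not to change either. We show that this expectation is wrong. Suppose that the platform can afford one unpaid service per agent every $N$ periods. It cannot give this service on arrival, since agents would keep arriving under new names. If it gives the service by a lottery in every period, a newcomer waits about $N$ periods on average. If it pays for everyone on a common date, she waits about $N/2$. We prove that, with purely monetary surplus and thin margins, no mechanism improves on this factor of two to first order.

\subsection{Mean Field Games}
In a mean field game \cite{LL}, each agent optimizes against the aggregate behavior of a continuum of others, which she cannot influence. The analysis in \cite{XSS} concerns the existence of stationary mean field equilibria (MFE) in which all servers ask the same price. Their trade ratios are evaluated by simulation, under a hard budget constraint and under two kinds of loans whose repayment is enforced. We keep the hard budget constraint, so that nothing can be collected from a client who takes a service and disappears. We also allow equilibria that depend on the date.

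\subsection{Other Related Work}
The closest idea is due to Friedman and Resnick \cite{FR}. They show, in a repeated prisoner's dilemma, that free identities force newcomers to pay dues, and that a dues-paying convention is nearly optimal. Related arguments explain unemployment as a discipline device \cite{SS}, the gradual building of trust \cite{GR,Kranton}, and penalties on newcomers to peer-to-peer systems \cite{Feldman}. Schneider and Taudien \cite{ST} construct credit equilibria with pseudonymous borrowers, and Choly et al.\ \cite{Choly} give an identity price that suffices to deter re-entry. Bethune, Hu and Rocheteau \cite{BHR} study cycles and welfare in credit economies with limited commitment. Token systems \cite{KFH,XVZ} face a different problem, namely persuading servers to accept a currency that has no value of its own.

We borrow several tools. Lotteries are a known response to private budgets and to indivisibilities \cite{CG,BMW}. We price prepaid credit actuarially, as in \cite{Yaari}. Lemma~\ref{lem:max} is a discounted maximal ergodic inequality, proved in the manner of Garsia \cite{Garsia}. We know of no earlier determination of the optimal trade ratio in this market, or of the gain from synchronizing the treatment of newcomers.

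\subsection{Main Results}
Our first result is an explicit equation for the largest trade ratio of a stationary mechanism (Theorem~\ref{thm:stat}). It holds for every distribution of initial budgets, under a condition on the monetary surplus that the examples of \cite{XSS} satisfy. The optimal mechanism posts one price and serves a client who cannot afford it with a probability that is linear in what she pays. For the low-budget example of \cite{XSS} it gives a trade ratio of $94.6\%$ without loans. The ratios reported there are $0\%$ without loans and at most $85.2\%$ with them.

We then remove the restriction to stationary mechanisms. When all entrants are poor, alternating between two prices is already a strict improvement, under mild conditions (Theorem~\ref{thm:alt}). When entrants have no cash, we give a necessary and sufficient condition for any mechanism to sustain trade (Theorem~\ref{thm:empty}). If the surplus is also purely monetary, the same theorem gives upper and lower bounds on the optimum that meet as lifetimes grow with the reproduction number $R$ fixed. The limit is the logarithmic mean of $1$ and the stationary optimum $1-1/R$.

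Finally, Theorem~\ref{thm:general} bounds all mechanisms for arbitrary initial budgets and identifies exactly when full trade is possible. For purely monetary surplus, thin margins and large $R$, it shows that the least possible loss of trade is asymptotically half of the least stationary loss.

\section{Mean Field Model}\label{sec:model}
The agents, their payoffs and their turnover follow \cite{XSS}. We replace the double auction by an arbitrary mechanism.

\textbf{Time and Agents:} There is a unit mass of agents in each period $t=0,1,\dots$. Independently in each period, an agent is a client with probability $p\in(0,1/2]$ and a server otherwise. Each client is matched with a distinct random server.

\textbf{State:} An agent holds a cash budget $b\ge 0$. In a trade, the server spends $c>0$ on one indivisible service, and the client obtains $s>c$ in cash from it.

\textbf{Costs:} An unserved client suffers a non-monetary cost $c_{lose}\ge0$. After adding a constant, an agent's lifetime payoff is the change in her cash plus $c_{lose}$ for each service received. The value of a service and the gain from a trade are
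\[
w=s+c_{lose},\qquad g=w-c .
\]
The surplus is \emph{purely monetary} if $c_{lose}=0$.

\textbf{Regeneration:} After each period an agent departs, without warning, with probability $1-\beta\in(0,1)$. A mass $1-\beta$ enters in each period $t\ge1$, with budgets drawn from a distribution $\Psi$ on $\mathbb{R}_+$. We write $\EP$ for the average over $b\sim\Psi$.

\textbf{Mechanism:} The platform commits to rules for every date. It may keep any record in an agent's account, exchange messages, and use this information to choose trades and payments. All payments are booked through the platform. It may randomize independently across agents and pairs, so that the aggregate evolves deterministically. There are three restrictions.
\begin{enumerate}
\item \emph{Hard budgets.} Cash is never negative, and whatever a client pays in a period is paid before she is served. A served client therefore ends the period with at least $s$.
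\item \emph{Private budgets.} The platform sees only the cash that an agent chooses to show or pay.
\item \emph{Free re-entry.} At the start of a period, before roles are drawn, an agent may stay out for that period. She may also drop her account and join as a newcomer, keeping her cash. She uses at most one account per period.
\end{enumerate}

\textbf{Mean Field Equilibrium:} An MFE specifies a strategy for every entry date $t$ and initial budget $b$. Each strategy maximizes expected lifetime payoff against the aggregate path that the strategies generate. Let $v_t(b)$ be this payoff, assumed finite and $\Psi$-integrable. From now on, a mechanism is understood together with an MFE chosen by the designer. It is \emph{stationary} if an entrant's decision problem does not depend on her entry date.

\textbf{Trade Ratio:} An entrant expects to be a client $p/(1-\beta)$ times. Let $Q_t(b)$ be her expected number of services received, and let $q_t(b)=(1-\beta)Q_t(b)/p$. With $\avg{x_t}=\frac1n\sum_{t=1}^n x_t$, the trade ratio is
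\[
q=\limsup_{n\to\infty}\,\avg{\EP\, q_t(b)} .
\]

\textbf{Viability:} Let $P_t(b)$ be an entrant's expected lifetime net payment to the platform. A mechanism is \emph{viable} if $\liminf_n\avg{\EP P_t(b)}\ge0$. With bounded payments, this says that the platform runs no deficit on time average. Booking payments by cohort also excludes Ponzi schemes. We write $q^*$ for the supremum of $q$ over viable mechanisms, and $q_{st}$ for the supremum over the stationary ones. The latter include the equilibria of the hard-budget auction in \cite{XSS}.

Three constants appear throughout:
\[
A=\frac{\beta p}{1-\beta},\quad
\sigma=\frac{p}{1-\beta+\beta p},\quad
R=\frac{(1+A)g}{w}.
\]
Here $A$ is the expected number of client periods after the current one. Next, $\sigma$ is the probability that an agent at the start of a period is a client at least once before departing. The reproduction number $R$ divides the gain that an agent can generate from her first service onward by the value of taking one service without paying. We will use
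\begin{equation}\label{eq:id}
(1+A)\sigma=\frac{p}{1-\beta},\qquad \beta\sigma=\frac{A}{1+A}.
\end{equation}

Partly enforceable loans fit in the same model. If the platform can collect an amount $x<c$ out of $s$ after service, it may as well always collect $x$, pass it to the server, and adjust the other payments. This replaces $(s,c)$ by $(s-x,c-x)$. If it can collect $c$, full trade is immediate.

\section{Best Response Policy}\label{sec:br}
We begin with three facts that hold in every viable mechanism.

\begin{fact}\label{f:mono}
$v_t(b)$ is nonnegative and nondecreasing in $b$.
\end{fact}
\begin{fact}\label{f:wait}
$v_t(b)\ge\beta v_{t+1}(b)$.
\end{fact}
\begin{fact}\label{f:acc}
$\limsup_n\avg{\EP v_t(b)}\le pgq/(1-\beta)$.
\end{fact}

Fact~\ref{f:mono} holds because an agent can stay out forever or set cash aside. Fact~\ref{f:wait} holds because she can enter one period later. For Fact~\ref{f:acc}, let $S_t(b)$ be her expected number of services provided, so that $v_t=wQ_t-cS_t-P_t$. Expected remaining lifetimes are bounded. Hence $(1-\beta)\sum_{t\le n}\EP Q_t$ and $(1-\beta)\sum_{t\le n}\EP S_t$ both equal the volume of trade in periods $1,\dots,n$, up to $O(1)$. Thus $\avg{\EP v_t}=g\avg{\EP Q_t}-\avg{\EP P_t}+o(1)$, and viability gives the claim.

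\subsection{Properties of the Value Function}
Consider an entrant with date $t$ and budget $b$ who follows her equilibrium strategy. Let $T\in\{0,1,\dots,\infty\}$ be the age at which she would first be served if she never departed. She is served at least once with probability $\pi_t(b)=\E\beta^T$. Any term with a factor $\beta^\infty$ is read as zero.

\begin{lemma}\label{lem:walk}
We have $q_t(b)\le\pi_t(b)/\sigma$. Moreover, for $0\le j\le\infty$,
\begin{align}
b+v_t(b)\ge{}&\E\big[\beta^T\big(w+\beta v_{t+T+1}(s)\big);\,T\le j\big]\notag\\
&+\beta^{j+1}v_{t+j+1}(0)\,\mathbb{P}(T>j).\label{eq:walk}
\end{align}
\end{lemma}
\begin{IEEEproof}
The agent can re-enter after her first service or after age $j$, whichever comes first. See Appendix~\ref{app:br}.
\end{IEEEproof}

For $r\ge0$, define the loss function
\[
L(b,r)=\frac{(w-r-b/\sigma)^+}{w+Ar}\,\mathbf 1_{b\le s},\qquad \Lambda(r)=\EP L(b,r),
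\]
with $L(b,\infty)=0$. Both are continuous and nonincreasing in $r$. Also define
\[
M_t(b)=\sup_{1\le j\le\infty}\frac{v_t(b)-\beta^jv_{t+j}(b)}{1-\beta^j}.
\]
In a stationary mechanism, $M_t(b)=v_t(b)$.

\begin{lemma}\label{lem:loss}
$1-q_t(b)\ge L\big(b,(1-\beta)M_t(b)/p\big)$.
\end{lemma}
\begin{IEEEproof}
We solve \eqref{eq:walk} with $j=\infty$ for $\pi_t(b)$. See Appendix~\ref{app:br}.
\end{IEEEproof}

A time-varying mechanism can make $M_t$ much larger than the average value, but only on a limited set of dates.

\begin{lemma}\label{lem:max}
For $\lambda>0$, the fraction of dates $t\in\{1,\dots,n\}$ with $M_t(b)>\lambda$ is at most $m_n(b)/\lambda$, where
\[
m_n(b)=\avg{v_t(b)}+\frac{v_1(b)}{n(1-\beta)} .
\]
\end{lemma}
\begin{IEEEproof}
The proof sums a recursion for a lower envelope of $v_t$. See Appendix~\ref{app:br}.
\end{IEEEproof}

The platform would like to give poorer entrants more value than richer ones, which Fact~\ref{f:mono} forbids. The next lemma shows that the loss bound is then smallest when all receive the same value.

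\begin{lemma}\label{lem:flat}
If $r(b)\ge0$ is nondecreasing and integrable, then $\EP L(b,r(b))\ge\Lambda(\EP r(b))$.
\end{lemma}
\begin{IEEEproof}
We combine convexity in $r$ with Chebyshev's association inequality. See Appendix~\ref{app:br}.
\end{IEEEproof}

\subsection{Best Responses in Prepaid Mechanisms}
All our constructions come from one family. A \emph{prepaid mechanism} has rebates $r_t\in[0,w]$ and bounded dividends $d_t\ge0$. Its price is $k_t=w-r_t$.
\begin{enumerate}
\item At the start of period $t$, each participant receives $d_t$ in cash. She may then buy credit at $\sigma$ per unit, up to a balance of $w$.
\item A client with credit $a\ge k_t$ is served and receives $a-k_t$ in cash. A client with $a<k_t$ is served with probability $(a+r_t)/w$. In every case her balance returns to zero.
\item A server is paid $c$ when she provides a service.
\end{enumerate}

\begin{lemma}\label{lem:prepaid}
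In a prepaid mechanism, every strategy that always participates, keeps its account and carries out the assigned trades is optimal, and
\[
v_t(b)=\sum_{j\ge0}\beta^j(d_{t+j}+p\,r_{t+j}).
\]
If the rules and strategies are eventually periodic, the mechanism is viable exactly when the time average of $d_t+p\,r_t$ is at most $pgq$.
\end{lemma}
\begin{IEEEproof}
Credit is priced fairly, so only dividends and rebates contribute to the value. See Appendix~\ref{app:br}.
\end{IEEEproof}

Agents are indifferent about how much credit to buy. We select the equilibrium in which they top up to a stated target as far as their cash allows.

\section{Optimal Mean Field Equilibria}\label{sec:mfe}
\subsection{Stationary Mechanisms}

\begin{theorem}\label{thm:stat}
Suppose that $\beta s\ge c$ or $c_{lose}=0$. For every $\Psi$, the ratio $q_{st}$ is the largest solution in $[0,1]$ of
\begin{equation}\label{eq:stat}
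(1-q)(w+Agq)=\EP\,(w-gq-b/\sigma)^+ .
\end{equation}
The prepaid mechanism with constant price $k=w-gq_{st}$ and no dividend attains it. Moreover, $q_{st}\ge(1-\frac{c}{Ag})^+$, with equality when entrants have no cash.
\end{theorem}
\begin{IEEEproof}
Lemmas~\ref{lem:loss} and~\ref{lem:flat} give $1-q\ge\Lambda(gq)$, and the prepaid mechanism meets this bound. See Appendix~\ref{app:mfe}.
\end{IEEEproof}

\subsection{Time-Varying Mechanisms}
We first show, without taking any limit, that stationarity has a cost.

\begin{theorem}\label{thm:alt}
Suppose that $\beta s>c$ or $c_{lose}=0$. If $q_{st}>0$ and $b<\sigma c$ almost surely under $\Psi$, then a viable prepaid mechanism that alternates between two prices has $q>q_{st}$.
\end{theorem}
\begin{IEEEproof}
Unserved agents accumulate while the price is high, so more of them face the low price. See Appendix~\ref{app:mfe}.
\end{IEEEproof}

Now let $c_{lose}=0$. The \emph{dividend mechanism} with cycle $N$ has price $s$, so it keeps the whole gain from every trade. At multiples of $N$ it pays each participant $\sigma s$, which buys the credit for one service. For $R>1$, put
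\[
\nu=\frac{\ln(1-1/R)}{\ln\beta}.
\]

\begin{lemma}\label{lem:div}
If $c_{lose}=0$, $R>1$ and $N\ge\nu$, then the dividend mechanism is viable and
\begin{equation}\label{eq:div}
1-q=\EP\Big(1-\frac{b}{\sigma s}\Big)^{\!+}\cdot\frac1N\sum_{j=0}^{N-1}(1-\beta^j).
\end{equation}
\end{lemma}
\begin{IEEEproof}
No agent is refused once she has received a dividend. See Appendix~\ref{app:mfe}.
\end{IEEEproof}

The next theorem answers the sustainability question for a market whose entrants bring no cash.

\begin{theorem}\label{thm:empty}
Suppose that entrants have no cash.
\begin{enumerate}
\item $q^*>0$ if and only if $R>1$ and $\beta s\ge c$.
\item If $c_{lose}=0$, $R>1$ and $\nu\ge1$, then
\[
\frac{1}{R(1-\beta)\lceil\nu\rceil}\le q^*\le\frac{1}{\sigma R(1-\beta)\lfloor\nu\rfloor}.
\]
\item Let $c_{lose}=0$, and fix $s$, $p$ and $R>1$. As $\beta\to1$, with $c$ adjusted to keep $R$ fixed,
\[
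q^*\to\frac{1}{R\ln\frac{R}{R-1}},\qquad q_{st}\to1-\frac1R .
\]
The dividend mechanism with $N=\lceil\nu\rceil$ achieves the first limit.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
Averaging \eqref{eq:walk} over entry dates bounds the probability of being served by each age. A weighted sum of these bounds limits the trade ratio. See Appendix~\ref{app:mfe}.
\end{IEEEproof}

The ratio of the two limits is unbounded as $R\downarrow1$. Stationary mechanisms therefore guarantee no constant fraction of the optimal trade ratio. We turn next to arbitrary initial budgets.

\begin{theorem}\label{thm:general}
Let $\Psi$ be arbitrary.
\begin{enumerate}
\item Every viable mechanism satisfies
\begin{equation}\label{eq:general}
1-q\ge\int_0^1\Lambda(gq/u)\,du .
\end{equation}
Moreover, $q^*=1$ if and only if $b\ge\sigma c$ almost surely.
\item Let $c_{lose}=0$, fix $s$, $p$ and $\Psi$, and put $D=\EP(1-b/s)^+$. If $\beta$ and $c$ vary so that $g\to0$ and $R\to\infty$, then
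\[
R(1-q_{st})\to D,\qquad R(1-q^*)\to D/2 .
\]
The dividend mechanism with $N=\lceil\nu\rceil$ achieves the second limit.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
The bound follows from Lemmas~\ref{lem:loss}--\ref{lem:flat}, and Lemma~\ref{lem:div} matches it in the limit. See Appendix~\ref{app:mfe}.
\end{IEEEproof}

The mechanism in part 2 does not depend on $\Psi$. The dividend mechanism also needs almost no outside capital to start.

\begin{lemma}\label{lem:start}
Suppose that $c_{lose}=0$, that all agents start with no cash, and that $\kappa=R(1-\beta^N)>1$. Let $\theta\in(0,1]$. A platform with initial cash $\theta\sigma s$ can charge price $s$ and pay the dividend $\min(1,\theta\kappa^i)\sigma s$ at each date $iN$, $i\ge0$, without its cash ever becoming negative.
\end{lemma}
\begin{IEEEproof}
The trades of each cycle pay for the next dividend. See Appendix~\ref{app:mfe}.
\end{IEEEproof}

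\section{Case Study: The Double Auction}\label{sec:case}
In the auction of \cite{XSS}, a pair trades at the server's ask if the client bids at least that much. Under hard budgets, a bid cannot exceed the client's cash. An entrant without cash must then earn her first purchase by serving, which raises the threshold for sustainability.

\begin{lemma}\label{lem:auction}
Suppose that entrants have no cash. If $A<e(c/g-1)$, every stationary MFE of the hard-budget auction has $q=0$, whatever its distribution of prices. In the limit of Theorem~\ref{thm:empty}, this eventually applies when $R<e$. When $R\ge e$, $\limsup q$ is at most the largest solution of $a\ln(1/a)=1/R$.
\end{lemma}
\begin{IEEEproof}
An entrant needs at least $c/g$ sales to solvent clients before she can buy. See Appendix~\ref{app:case}.
\end{IEEEproof}

Table~\ref{tb:limit} compares the three limits. At $R=2$, the auction has no trade, the best stationary mechanism serves half of all requests, and the dividend mechanism serves $72\%$.

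\begin{table}[h]
\caption{Limiting trade ratios: entrants without cash, $c_{lose}=0$}
\label{tb:limit}
\centering
\begin{tabular}{|l|c|c|c|c|}
\hline
$R$ & 1.1 & 2 & 3 & 10\\ \hline
Auction (upper bound) & 0\% & 0\% & 53.9\% & 89.5\%\\ \hline
Best stationary & 9.1\% & 50\% & 66.7\% & 90\%\\ \hline
Best overall & 37.9\% & 72.1\% & 82.2\% & 94.9\%\\ \hline
\end{tabular}
\end{table}

Table~\ref{tb:source} uses the computing market of \cite{XSS}, where $\beta=0.98$, $p=1/2$, $s=8$, $c=6$ and $c_{lose}=0.5$. The auction columns are the simulation results reported there at price $7$, and need not be the best equilibria of the auction. The last column solves \eqref{eq:stat}. For $\Psi=U[0,5]$, that equation is $61.25q^2-55.25q-2.55=0$. The credit for a sure service then costs about $6.01$, and a client without credit is served with probability about $0.28$. Theorem~\ref{thm:alt} applies to this example, so $q^*$ is higher still.

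\begin{table}[h]
\caption{Trade ratios in the computing market of \cite{XSS}}
\label{tb:source}
\centering
\begin{tabular}{|l|c|c|c|c|}
\hline
$\Psi$ & Hard & Bank loan & Peer loan & $q_{st}$ (no loans)\\ \hline
$U[0,5]$ & 0\% & 84.3\% & 85.2\% & 94.6\%\\ \hline
$U[5,10]$ & 97.7\% & 99.4\% & 99.5\% & 99.9\%\\ \hline
\end{tabular}
\end{table}

\section{Conclusion}\label{sec:conc}
With hard budgets and free re-entry, an agent can take her first service and start again. Under the conditions of our theorems, this deviation determines the best stationary trade ratio, the threshold for sustainability, and the gain from a common calendar. We have not found $q^*$ exactly for general parameters, and our matching time-varying constructions require $c_{lose}=0$. Our equilibria also resolve indifference in the platform's favor, and the dividend relies on each agent using one account per period. Persistent roles and privately known values of service remain open.

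\appendix
\subsection{Proofs in Section \ref{sec:br}}\label{app:br}

\textbf{Proof of Lemma \ref{lem:walk}.}
Future roles and departures are independent of the past. After her first service, an agent therefore expects $A$ further client periods. Hence $Q_t\le(1+A)\pi_t$, and \eqref{eq:id} gives the first claim.

For \eqref{eq:walk}, let her follow the equilibrium strategy through age $\min(T,j)$. She then re-enters and acts optimally. Her initial budget plus her payoff so far always equals her cash plus $c_{lose}$ times the number of services received. This quantity is nonnegative, in particular if she departs early.

If $T\le j$ is finite, she reaches age $T$ with probability $\beta^T$, and at the end of that period the quantity is at least $s+c_{lose}=w$. With further probability $\beta$ she re-enters with cash at least $s$. By Fact~\ref{f:mono} she then gains at least $v_{t+T+1}(s)$. If $T>j$, she re-enters with probability $\beta^{j+1}$ and gains at least $v_{t+j+1}(0)$. The expected payoff of this strategy is at most $v_t(b)$, which gives \eqref{eq:walk}.

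\medskip
\textbf{Proof of Lemma \ref{lem:loss}.}
Since $q_t(b)\le1$, we may assume that $b\le s$ and $M=M_t(b)<\infty$. Write $\pi=\pi_t(b)$. Take $j=\infty$ in \eqref{eq:walk}, and use $v_{t+T+1}(s)\ge v_{t+T+1}(b)$. This gives
\begin{align*}
w\pi&\le b+\E\big[v_t(b)-\beta^{T+1}v_{t+T+1}(b)\big]\\
&\le b+M\,\E[1-\beta^{T+1}]=b+M(1-\beta\pi).
\end{align*}
Thus $\pi\le(b+M)/(w+\beta M)$. Put $r=(1-\beta)M/p$. Then $\beta M=Ar$, and $M/\sigma=(1+A)r$ by \eqref{eq:id}. Hence
\[
q_t(b)\le\frac{b/\sigma+(1+A)r}{w+Ar}=1-\frac{w-r-b/\sigma}{w+Ar}.
\]
Together with $q_t(b)\le1$, this is the claim.

\medskip
\textbf{Proof of Lemma \ref{lem:max}.}
Fix $b$, omit it from the notation, and set
\[
Y_t=\inf_{0\le j\le\infty}\big[(1-\beta^j)\lambda+\beta^jv_{t+j}\big].
\]
Then $0\le Y_t\le v_t$ and
\[
Y_t=\min\{v_t,\ (1-\beta)\lambda+\beta Y_{t+1}\}.
\]
If $Y_t<v_t$, then $Y_t-\beta Y_{t+1}=(1-\beta)\lambda$. This case occurs whenever $M_t>\lambda$. If $Y_t=v_t$, then $Y_t\ge\beta v_{t+1}\ge\beta Y_{t+1}$ by Fact~\ref{f:wait}. Summing over $t=1,\dots,n$ gives
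\begin{align*}
(1-\beta)\lambda\,\#\{t:M_t>\lambda\}&\le\sum_{t=1}^n(Y_t-\beta Y_{t+1})\\
&\le(1-\beta)\sum_{t=1}^nv_t+v_1 .
\end{align*}
Divide by $n(1-\beta)\lambda$.

\medskip
\textbf{Proof of Lemma \ref{lem:flat}.}
For $x>0$, the function $(x-r)/(w+Ar)$ is convex and decreasing in $r$. Hence $L(b,\cdot)$ is convex. Let $\bar r=\EP r(b)$. The right derivative of $L(b,\cdot)$ at $\bar r$ is $-\mu(b)$, where
\[
\mu(b)=\frac{w+A(w-b/\sigma)}{(w+A\bar r)^2}\,\mathbf 1_{\{b\le s,\ b/\sigma<w-\bar r\}} .
\]
The function $\mu$ is bounded and nonincreasing, while $r$ is nondecreasing. Therefore $\EP[\mu(b)(r(b)-\bar r)]\le0$. Now average the inequality
\[
L(b,r(b))\ge L(b,\bar r)-\mu(b)(r(b)-\bar r).
\]

\medskip
\textbf{Proof of Lemma \ref{lem:prepaid}.}
A server's net payoff from a trade is zero. A client with credit $a$ has expected payoff
\[
\min(w,a+r_t)+(a+r_t-w)^+=a+r_t .
\]
A unit of credit costs $\sigma$. It returns one unit of payoff at most once, and only if its holder is a client before departing, an event of probability $\sigma$. Its expected net return is thus at most zero, and it is zero for the strategies in the statement.

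All flows are bounded, so expectations can be summed over the agent's lifetime. Apart from the net return on credit, a period in which she participates contributes at most $d_t+p\,r_t\ge0$, with equality for those strategies. This proves their optimality and the formula for $v_t$.

In the eventually periodic case all time averages converge. The identity in the proof of Fact~\ref{f:acc} then shows that $(1-\beta)\avg{\EP P_t}$ tends to $pgq$ minus the time average of $d_t+p\,r_t$.

\subsection{Proofs in Section \ref{sec:mfe}}\label{app:mfe}

\textbf{Proof of Theorem \ref{thm:stat}.}
Let $H(q)$ be the left side of \eqref{eq:stat} minus the right side. It is continuous, and $H(0)\ge0\ge H(1)$. So it has a largest zero $\hat q$ in $[0,1]$, and $H<0$ on $(\hat q,1]$. Dropping $b$ from the right side gives
\[
H(q)\ge q\,[Ag(1-q)-c],
\]
with equality when entrants have no cash. Hence $\hat q\ge(1-\frac{c}{Ag})^+$, with equality in that case. Put $k=w-g\hat q$. Then $k\le c(1+A)/A$, so $\sigma k\le c/\beta$ by \eqref{eq:id}. Also $\sigma k<w$. Either hypothesis of the theorem therefore gives
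\begin{equation}\label{eq:afford}
\sigma k\le s .
\end{equation}
The inequality is strict if $\beta s>c$ or $c_{lose}=0$.

\emph{Upper bound.} In a viable stationary mechanism, $M_t(b)=v(b)$ does not depend on $t$. By Facts~\ref{f:mono} and~\ref{f:acc}, $r(b)=(1-\beta)v(b)/p$ is nondecreasing with mean at most $gq$. Lemmas~\ref{lem:loss} and~\ref{lem:flat} give $1-q\ge\Lambda(gq)$. Suppose that $q>\hat q$. By \eqref{eq:afford}, every $b>s$ has $b/\sigma>k>w-gq$. The indicator in $L(b,gq)$ can thus be dropped. The bound becomes $H(q)\ge0$, a contradiction.

\emph{Attainment.} Use the rebate $r=g\hat q$ and the credit target $k$. By \eqref{eq:afford}, an agent who has been served can afford the target again, so she is never refused afterward. At her first request she is refused with probability $(k-b/\sigma)^+/w$. In that event she has neither cash nor credit. Each later request is then refused with probability $k/w$ until one succeeds. A request is followed by another with probability $\beta\sigma$. Her expected number of refusals is therefore
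\[
\frac{\sigma(k-b/\sigma)^+/w}{1-\beta\sigma k/w}
=\frac{p}{1-\beta}\cdot\frac{(k-b/\sigma)^+}{w+Ar},
\]
where we used \eqref{eq:id}. Since $H(\hat q)=0$, the trade ratio is $\hat q$. Lemma~\ref{lem:prepaid} shows that this is a viable MFE.

\medskip
\textbf{Proof of Theorem \ref{thm:alt}.}
Since $b<\sigma c$, we have $H(1)<0$ and hence $0<q_{st}<1$. The optimal stationary price thus satisfies $c<k<w$ and $\sigma k<s$. Choose $\epsilon>0$ so that $k\pm\epsilon$ satisfy the same inequalities. Use the prices $k_t=k+(-1)^t\epsilon$, no dividend, and the credit target $k+\epsilon$. As before, an agent who has been served is never refused again.

Let $U_t$ be the mass of agents in period $t$ who have not yet been served. We omit terms due to the initial population, which decay geometrically. A mass $1/(1+A)$ of these agents have never been clients and hold credit $b/\sigma<k_t$. The others hold none. The fraction of clients refused is therefore
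\[
\ell_t=\frac{U_tk_t-C}{w},\qquad C=\frac{\EP b}{\sigma(1+A)},
\]
and
\begin{equation}\label{eq:rec}
U_{t+1}=1-\beta+\beta\big[(1-p)U_t+p\,\ell_t\big].
\end{equation}
Equivalently, $U_{t+1}=C'+(\alpha+(-1)^t\gamma)U_t$. Here $\alpha=\beta(1-p+pk/w)$ and $\gamma=\beta p\epsilon/w$, while $C'=1-\beta-\beta pC/w$ is positive because $C<w/(1+A)$. Both coefficients $\alpha\pm\gamma$ lie in $(0,1)$. Hence $U_t$ approaches an orbit $\bar U-(-1)^t\eta$. Matching constant and alternating terms gives
\[
\eta=\frac{\gamma\bar U}{1+\alpha},\qquad
\bar U=\frac{C'}{1-\alpha+\gamma^2/(1+\alpha)} .
\]
So $\bar U$ is strictly smaller than at $\epsilon=0$. Averaging \eqref{eq:rec} gives
\[
\beta p(1-q)=(1-\beta+\beta p)\bar U-(1-\beta),
\]
and hence $q>q_{st}$. The average rebate is $gq_{st}<gq$, so the mechanism is viable by Lemma~\ref{lem:prepaid}.

\medskip
\textbf{Proof of Lemma \ref{lem:div}.}
Use the credit target $s$. A dividend or a service gives an agent enough cash to reach the target, and she is never refused afterward. Consider an agent whose first dividend comes at age $j\in\{0,\dots,N-1\}$. A fraction $1-\beta^j$ of her expected requests come before that age. If there are any such requests, the first is refused with probability $(1-b/(\sigma s))^+$. In that event all of them are refused, and otherwise none is. Averaging over $j$ and $b$ gives \eqref{eq:div}. Since $N\ge\nu$, it follows that
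\begin{equation}\label{eq:divlow}
q\ge\frac{1-\beta^N}{N(1-\beta)}\ge\frac{1}{RN(1-\beta)} .
\end{equation}
By \eqref{eq:id}, $R(1-\beta)=pg/(\sigma s)$. Thus \eqref{eq:divlow} says that $\sigma s/N\le pgq$, which is the viability condition of Lemma~\ref{lem:prepaid}.

\medskip
\textbf{Proof of Theorem \ref{thm:empty}.}
Consider any viable mechanism. Write $v_t=v_t(0)$, and let $\E_t$ denote expectation for an entrant at date $t$. On the event $T\le j<\infty$, Facts~\ref{f:mono} and~\ref{f:wait} give
\[
\beta^{T+1}v_{t+T+1}(s)\ge\beta^{j+1}v_{t+j+1}.
\]
So \eqref{eq:walk} implies
\[
w\,\E_t[\beta^T;T\le j]\le v_t-\beta^{j+1}v_{t+j+1}.
\]
Since $v_t\ge0$, the average of the right side over $t=1,\dots,n$ is at most $(1-\beta^{j+1})\avg{v_t}+O(1/n)$. By Fact~\ref{f:acc} and \eqref{eq:id}, $\limsup_n\avg{v_t}\le w\sigma Rq$. Therefore
\begin{equation}\label{eq:age}
\limsup_n\,\avg{\E_t[\beta^T;T\le j]}\le(1-\beta^{j+1})\,\sigma Rq .
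\end{equation}
For every integer $N\ge1$,
\[
\beta^T\le\beta^N+(1-\beta)\sum_{j=0}^{N-1}\beta^{N-1-j}\,\beta^T\mathbf 1_{T\le j},
\]
with equality when $T\le N$. Take expectations and time averages. Using \eqref{eq:age} and $q_t\le\pi_t/\sigma$, we obtain
\begin{equation}\label{eq:key}
q\le\frac{\beta^N}{\sigma}+Rq\,\big[1-\beta^N-N(1-\beta)\beta^N\big].
\end{equation}
The bracket equals $(1-\beta)\sum_{j<N}\beta^{N-1-j}(1-\beta^{j+1})$, so it is nonnegative.

\emph{Part 1.} If $R\le1$, replace $R$ by $1$ in \eqref{eq:key}. This gives $q\le1/(\sigma(1+N(1-\beta)))$ for every $N$, so $q=0$.

Next, an agent is served in her last period with probability $(1-\beta)Q_t$, and she then departs with at least $s$. Hence $v_t\ge((1-\beta)s+c_{lose})Q_t$. If $q>0$, Fact~\ref{f:acc} forces $(1-\beta)s+c_{lose}\le g$, which is $\beta s\ge c$.

Conversely, $R>1$ is equivalent to $Ag>c$. If also $\beta s\ge c$, Theorem~\ref{thm:stat} gives $q_{st}>0$.

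\emph{Part 2.} Take $N=\lfloor\nu\rfloor$, so that $R(1-\beta^N)\le1$. Then \eqref{eq:key} gives $RqN(1-\beta)\beta^N\le\beta^N/\sigma$, which is the upper bound. The lower bound is \eqref{eq:divlow} with $N=\lceil\nu\rceil$.

\emph{Part 3.} As $\beta\to1$, we have $\sigma\to1$ and $(1-\beta)\nu\to\ln\frac R{R-1}$. The two bounds of part 2 thus have the stated common limit. Also $A\to\infty$, and
\[
q_{st}=1-\frac{c}{Ag}=\Big(1-\frac1R\Big)\frac{1+A}{A}\to1-\frac1R .
\]

\medskip
\textbf{Proof of Theorem \ref{thm:general}.}
\emph{Part 1.} Let $t$ be uniform on $\{1,\dots,n\}$ and $u$ uniform on $(0,1)$. By Lemma~\ref{lem:max}, $M_t(b)$ is stochastically dominated by $m_n(b)/u$. Put $r_n(b)=(1-\beta)m_n(b)/p$. Lemma~\ref{lem:loss} gives
\[
1-\avg{q_t(b)}\ge\int_0^1L\big(b,r_n(b)/u\big)\,du .
\]
By Fact~\ref{f:mono}, $r_n$ is nondecreasing. Applying Lemma~\ref{lem:flat} for each $u$ yields
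\[
1-\avg{\EP q_t(b)}\ge\int_0^1\Lambda\big(\EP r_n(b)/u\big)\,du .
\]
Fact~\ref{f:acc} gives $\limsup_n\EP r_n(b)\le gq$. Let $n\to\infty$ along a sequence on which the left side tends to $1-q$. Since $\Lambda$ is continuous and nonincreasing, Fatou's lemma gives \eqref{eq:general}.

If $b<\sigma c$ with positive probability, then $\Lambda(g)>0$. By continuity, $1-q^*\ge\int_0^1\Lambda(g/u)\,du>0$. Otherwise, every agent can always afford the credit target $c$. The prepaid mechanism with price $c$ and no dividend then serves every request, and it is viable by Lemma~\ref{lem:prepaid}.

\emph{Part 2.} Since $1+A=Rs/g\to\infty$, we have $\sigma\to1$ and $Ag/R\to s$. Theorem~\ref{thm:stat} gives $q_{st}\to1$ and
\[
R(1-q_{st})=\frac{R\;\EP(s-gq_{st}-b/\sigma)^+}{s+Agq_{st}}\to D .
\]
In the same way, $R\Lambda(g/u)\to Du$ for each $u\in(0,1]$. Part 1 and Fatou's lemma then give $\liminf R(1-q^*)\ge D/2$.

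For the reverse bound, use Lemma~\ref{lem:div} with $N=\lceil\nu\rceil$. We have $1-\beta^j\le j(1-\beta)$ and $(N-1)(1-\beta)\le\nu\ln(1/\beta)=\ln\frac R{R-1}$. Since $\sigma\le1$, \eqref{eq:div} gives
\[
R(1-q)\le\frac D2\,R\ln\frac R{R-1}\to\frac D2 .
\]

\medskip
\textbf{Proof of Lemma \ref{lem:start}.}
Use the credit target $s$, which is an MFE by Lemma~\ref{lem:prepaid}. Define the platform's equity at the start of a period as its cash minus $\sigma$ times the outstanding credit. Selling credit leaves equity unchanged.

Suppose that the outstanding credit after sales is $a$. Then a mass $pa/s$ of trades occurs, at a cost of $cpa/s\le\sigma a$. So cash stays nonnegative whenever equity is nonnegative. The credit carried into the next period is $\beta(1-p)a$, and $\sigma a-\sigma\beta(1-p)a=pa$. Equity therefore rises by $s-c=g$ per trade.

Let $\theta_i=\min(1,\theta\kappa^i)$. After the dividend at date $iN$, every agent present holds credit at least $\theta_is$. With probability at least $\theta_i$, her next request and all later ones succeed. The volume of trade in that cycle is thus at least $\theta_ip(1-\beta^N)/(1-\beta)$. By \eqref{eq:id}, it raises equity by at least $\kappa\theta_i\sigma s\ge\theta_{i+1}\sigma s$. The initial cash pays the first dividend, so equity stays nonnegative by induction.

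\subsection{Proofs in Section \ref{sec:case}}\label{app:case}

\textbf{Proof of Lemma \ref{lem:auction}.}
Values are nondecreasing in cash. A sale below $c$ lowers both the server's payoff and her cash, so she would do better by asking $c$. A purchase above $w$ lowers both the client's payoff and her cash, and reducing her bid to $w$ removes exactly those purchases. Hence almost all trades have prices in $[c,w]$.

Each sale therefore adds at most $g$ to a budget, and a purchase requires cash at least $c$. An agent who holds at least $c$ must have made at least $m=\lceil c/g\rceil$ sales. Let $a\ge q$ be the stationary fraction of agents who hold at least $c$. In each period an agent is matched as a server with such a client with probability $pa$, independently of her past. Her age is geometric, so
\begin{equation}\label{eq:auction}
a\le\Big(\frac{\beta pa}{1-\beta+\beta pa}\Big)^m=\Big(1+\frac1{Aa}\Big)^{-m}
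\end{equation}
whenever $a>0$. With $x=Aa$, this reads $A\ge x(1+1/x)^m$. For $m\ge2$, the right side is minimized at $x=m-1$, where it is at least $e(m-1)$. The same lower bound on $A$ is trivial for $m=1$. So $a>0$ requires $A\ge e(c/g-1)$.

In the limit of Theorem~\ref{thm:empty}, $A\to\infty$ and $m/A\to1/R$. The last inequality thus eventually fails if $R<e$. Finally, \eqref{eq:auction} shows that every positive limit point of $a$ satisfies $a\le e^{-1/(Ra)}$, that is, $a\ln(1/a)\ge1/R$.

\end{document}
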